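# Generalized Newton Methods with Polynomial Bounds for Discrete-Time Linear Complementarity Systems with a Z-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least element solution of the discrete-time linear complementarity system that arises from one implicit Euler step of size $h$ when the constraint matrix is a Z-matrix of order $n$. Sun and Yang proved finite termination of a generalized Newton method under a Lipschitz condition $h\kappa<1$, a second and stronger step-size condition, and a feasibility assumption. We give a method with nested index sets that needs only the one-sided Lipschitz condition $h\nu<1$, where $\nu\le\kappa$. Given an upper bound $\chi$ on $1+h\kappa$ and $1/(1-h\nu)$, it finds the solution, or decides that none exists. It solves at most $n+1$ Newton systems, and its total number of real arithmetic operations is polynomial in the dimensions and $\log\chi$. We also sharpen the analysis of the Sun–Yang method, assuming that the solution exists and that its subproblems are feasible. In the $\ell_1$ norm, the second step-size condition can be dropped. In the Euclidean norm it can be weakened but not dropped. In both norms we bound the number of iterations when the subproblems are solved exactly.

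**Key Words:** linear complementarity system; Z-matrix; least element solution; generalized Newton method; finite termination; polynomial complexity

**Mathematics Subject Classification (2020):** 90C33; 49M15; 65Y20

## 1 Introduction

We are concerned with the differential linear complementarity system

$$\dot x=Qx+Cy+f(t),\qquad 0\le y\perp Ay+Bx+g(t)\ge0,\qquad x(0)=x_0,\tag{1.1}$$

in which $x\in\mathbb R^m$, $y\in\mathbb R^n$ and $A$ is a Z-matrix, that is, its off-diagonal entries are nonpositive. We assume $B\ne0$ and $C\neq0$, since the system decouples otherwise. An implicit Euler step from $x^{h,l}$ leads to the discrete-time linear complementarity system (DLCS)

$$(I-hQ)x-hCy=c,\qquad \min(y,Ay+q(x))=0,\tag{1.2}$$

where $c=x^{h,l}+hf(t_{l+1})$ and $q(x)=Bx+g(t_{l+1})$. For fixed $x$, the constraint is a Z-matrix linear complementarity problem (ZLCP)

$$y\ge0,\qquad Ay+q\ge0,\qquad y^T(Ay+q)=0.\tag{1.3}$$

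Call $q$ *feasible* if the set $\{y\ge0\mid Ay+q\ge0\}$ is nonempty. This set then has a least element $y(q)$, which solves (1.3) [9]. A *least element solution* of (1.2) is a solution $(x^*,y^*)$ with $y^*=y(q(x^*))$.

Let $\mathcal M$ consist of $\emptyset$ and the index sets $\alpha$ for which $A_{\alpha\alpha}$ is a nonsingular M-matrix. For $\alpha\in\mathcal M$, let $J_\alpha$ be $A_{\alpha\alpha}^{-1}$ padded with zeros to order $n$. With $\|\cdot\|$ the Euclidean norm, put

$$L=\max_{\alpha\in\mathcal M}\|J_\alpha\|,\qquad \kappa=\|Q\|+L\|B\|\|C\|,\qquad \nu=\max_{\alpha\in\mathcal M}\max_{\|\xi\|=1}\xi^T(Q-CJ_\alpha B)\xi .$$

Clearly $\nu\le\kappa$. A subscript $1$ or $\infty$ on $L$ or $\kappa$ indicates the $\ell_1$ or $\ell_\infty$ norm.

Chen and Xiang [7] proved superlinear convergence of a generalized Newton method for (1.2). Sun and Yang [21] allowed the ZLCPs to be solved inexactly, with tolerances $\eta_k\to0$. Their analysis uses $L_A\ge L$, the largest norm of the inverse of a nonsingular principal submatrix of $A$, and $\kappa_A=\|Q\|+L_A\|B\|\|C\|$. Their main result [21, Theorems 3.1 and 3.2] gives convergence and finite termination under three hypotheses:

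- (H1) $h\kappa_A<1$;
- (H2) $\tau=2h(1+L_A)(1+\|A\|)\|B\|\|C\|/(1-h\kappa_A)<1$;
- (H3) $q(u)$ is feasible for all $u$ in a specified ball around $x^{h,l}$.

An iteration bound, namely $n+1$, is obtained there only when all the Newton matrices of the coupled system are M-matrices. Wu and Chen [23] analyzed a decoupling iteration for (1.1) that converges superlinearly.

Stronger bounds are known for related problems. Pang and Chandrasekaran [18] solve complementarity problems having an $n$-step vector in about $n$ pivots; see also [1]. Hintermüller, Ito and Kunisch [14] proved convergence of the primal-dual active set method for perturbations of an M-matrix that are sufficiently small in the $\ell_1$ norm. For $z-S|z|=b$, Newton's method needs at most $n+1$ steps if $\|S\|_\infty<1/2$ [12, 19], and Chen and Xia [6] recently obtained a linear bound for a single-flip method when $\|S\|_\infty$ is bounded by a fixed constant below one. These results do not cover (1.2) with a general Z-matrix. Eliminating $x$ gives a complementarity problem whose matrix need not even be a $P_0$-matrix, so methods for sufficient matrices such as [10] do not cover it either.

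Our results are as follows.

1. We propose a method with nested index sets for which (H2) and (H3) are unnecessary and (H1) is weakened to $h\nu<1$. Given $\chi\ge\max\{1+h\kappa,1/(1-h\nu)\}$, it finds the least element solution or decides that there is none. It uses at most $n+1$ Newton systems and $O(nd^2\log(2n\chi))$ ZLCPs, where $d=\operatorname{rank}C$ (Theorem 3.1). No sign condition is placed on $Q$, $B$ or $C$.
2. If $h\kappa_\infty<1$ and $L_\infty$ is given, a variant does the same in $O((m+n)^3)$ operations (Theorem 3.2).
3. For the method of [21], suppose that the least element solution exists and that the ZLCPs encountered are feasible. Then $h\kappa_1<1$ alone gives finite termination (Theorem 4.2). In the Euclidean norm we weaken (H1) and (H2). With exact subproblem solutions we also obtain iteration bounds, including $n+1$ under (H1) and (H2) whenever $A$ is an M-matrix (Theorem 4.1).

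The restrictions cannot simply be omitted. The method of [21] can cycle under (H1) and (H3), and the existence question for (1.2) is NP-hard once $h\kappa\le1+\epsilon$ is allowed, for any $\epsilon>0$.

Subsection 1.1 collects notation and three lemmas. Section 2 treats the least element solution of the ZLCP. Section 3 presents the new method, and Section 4 analyzes the method of [21]. Section 5 gives examples.

### 1.1 Notation and preliminary lemmas

Inequalities, maxima and minima of vectors and matrices are componentwise. We write $X_+=\max(X,0)$ and $X_-=\max(-X,0)$. The vector of ones is $\mathbf 1$, the $i$th unit column vector is $e_i$, and $\operatorname{supp}v=\{i\mid v_i\neq0\}$. M-matrices are always nonsingular. Operation counts refer to exact real arithmetic with comparisons and square roots.

Let $\mathcal J$ be the convex hull of $\{J_\alpha\mid\alpha\in\mathcal M\}$, and set $N_\alpha=I-AJ_\alpha$. Thus $v=-J_\alpha q$ gives $Av+q=N_\alpha q$. Let $G_\alpha$ be the matrix with the rows of $A$ in $\alpha$ and the rows of $I$ elsewhere.

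When $I-hQ$ is nonsingular, put

$$E=hB(I-hQ)^{-1}C,\qquad b=q((I-hQ)^{-1}c),\qquad \varrho_1=L_1\|E\|_1,\qquad\varrho_\infty=L_\infty\|E\|_\infty .$$

Then $(I-hQ)u-hCv=c$ implies $q(u)=b+Ev$. A hypothesis on $\varrho_1$ or $\varrho_\infty$ includes the nonsingularity of $I-hQ$. If $h\kappa_1<1$, then

$$\varrho_1\le \frac{hL_1\|B\|_1\|C\|_1}{1-h\|Q\|_1}<1,$$

and likewise $h\kappa_\infty<1$ implies $\varrho_\infty<1$.

Recall from [3] that a Z-matrix $X$ is an M-matrix if and only if $Xv\ge0$ implies $v\ge0$, or equivalently $X^{-1}\ge0$. Principal submatrices of M-matrices are M-matrices.

**Lemma 1.1.** *Let $\gamma\subseteq\alpha\in\mathcal M$.*

*(i) $G_\alpha^{-1}\ge0$, and $J_\alpha Av=v$ whenever $\operatorname{supp}v\subseteq\alpha$.*

*(ii) Row $i$ of $N_\alpha$ is zero for $i\in\alpha$ and is at least $e_i^T$ for $i\notin\alpha$.*

*(iii) $J_\alpha-J_\gamma=J_\alpha N_\gamma\ge0$.*

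*Proof.* Parts (i) and (ii) follow by block multiplication from $A_{\alpha\alpha}^{-1}\ge0$ and the signs of the off-diagonal blocks of $A$. By (i), $J_\alpha AJ_\gamma=J_\gamma$, which gives (iii). □

**Lemma 1.2.** *Let $F,J\in\mathbb R^{n\times n}$ satisfy $J\ge0$, $\|J\|_\infty\le\bar L$ and $\varrho:=\bar L\|F\|_\infty<1$. Put $p=\bar LF_+\mathbf 1+(1-\varrho)\mathbf 1$. Then*

$$(1-\varrho)\mathbf 1\le(I+FJ)^{-1}p\le\mathbf 1 .$$

*Proof.* If $0\le z\le\mathbf 1$, then $-\bar LF_-\mathbf 1\le FJz\le\bar LF_+\mathbf 1$. Hence the contraction $z\mapsto p-FJz$ maps $[0,1]^n$ into $[1-\varrho,1]^n$. Its fixed point lies in the latter box. □

The last lemma is the standard ellipsoid update [4]. For $d=1$ it is bisection.

**Lemma 1.3.** *Given an ellipsoid in a $d$-dimensional space and a halfspace whose boundary contains its center, one can compute in $O(d^2)$ operations an ellipsoid containing their intersection, with volume at most $e^{-1/(2d+2)}$ times the original volume.*

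## 2 On the least element solution of ZLCP (1.3)

### 2.1 Properties of the least element solution

The first lemma is essentially contained in [7] and [21, Theorem 2.1]. We include a proof that needs no assumption on the diagonal of $A$.

**Lemma 2.1.** *(i) If $q$ is feasible, then $\alpha=\operatorname{supp}y(q)$ belongs to $\mathcal M$, and*

$$y(q)=-J_\alpha q=\max_{\gamma\in\mathcal M}(-J_\gamma q).$$

*In particular, $y(q)$ is nonincreasing in $q$.*

*(ii) If $\gamma\in\mathcal M$, $-J_\gamma q\ge0$ and $N_\gamma q\ge0$, then $q$ is feasible and $y(q)=-J_\gamma q$.*

*(iii) If $q$ and $q'$ are feasible, then $y(q')-y(q)=J(q-q')$ for some $J\in\mathcal J$.*

*Proof.* (i) Write $y=y(q)$. Let $s$ be supported in $\alpha$ with $(As)_\alpha\ge0$. If $s_i<0$, then $(As_-)_i=(As_+)_i-(As)_i\le0$. For every other $i$, $(As_-)_i\le0$ because $A$ is a Z-matrix. Hence $y-\epsilon s_-$ satisfies the two inequalities in (1.3) for small $\epsilon>0$. Minimality forces $s_-=0$, so $\alpha\in\mathcal M$.

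Complementarity gives $y=-J_\alpha q$. For $\gamma\in\mathcal M$, the vector $G_\gamma(y+J_\gamma q)$ has entries $(Ay+q)_i\ge0$ in $\gamma$ and $y_i\geq0$ elsewhere. Thus $y\ge-J_\gamma q$.

(ii) The vector $-J_\gamma q$ satisfies the two inequalities in (1.3), so it is at least $y(q)$. Now use (i).

(iii) For each $\gamma$, the conditions in (ii) define a closed convex set of vectors $q$. By (i), these sets cover the convex set of feasible vectors. The segment from $q$ to $q'$ therefore splits into finitely many pieces, on each of which $y(\cdot)$ is given by one matrix $-J_\gamma$. Sum the increments over the pieces. □

The next result shows how to enlarge a known subset of the support. The vector $q$ in part (ii) need not be feasible, which is what allows us to dispense with (H3).

**Proposition 2.1.** *Let $q^*$ be feasible, $y^*=y(q^*)$ and $\alpha\subseteq\alpha^*=\operatorname{supp}y^*$. Put $r=y^*+J_\alpha q^*\ge0$.*

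*(i) If $(N_\alpha q^*)_i<0$, then $i\in\alpha^*\setminus\alpha$.*

*(ii) If $N_\alpha q\ge0$, then*

$$r\le(J_{\alpha^*}-J_\alpha)(q-q^*),\tag{2.1}$$

*and there is $J\in\mathcal J$ such that*

$$y^*+J_\alpha q=J(q-q^*).\tag{2.2}$$

*Proof.* (i) By Lemma 1.1(ii), $i\notin\alpha$. If $y_i^*=0$, then $r_i=0$, and so $(Ar)_i\le0$. This gives $(Ay^*+q^*)_i=(Ar+N_\alpha q^*)_i<0$, a contradiction.

(ii) We have $r=-(J_{\alpha^*}-J_\alpha)q^*$, while $(J_{\alpha^*}-J_\alpha)q=J_{\alpha^*}N_\alpha q\ge0$. This proves (2.1).

Choose $s\ge0$ supported in $\alpha$ with $s-J_\alpha q\ge0$. For $\gamma=\alpha$ and for $\gamma=\alpha^*$ we have $J_\gamma As=s$ and $N_\gamma As=0$. By Lemma 2.1(ii), both $q-As$ and $q^*-As$ are feasible, and

$$y(q-As)=s-J_\alpha q,\qquad y(q^*-As)=s+y^* .$$

Applying Lemma 2.1(iii) to these two vectors gives (2.2). □

### 2.2 Solving ZLCP (1.3) or certifying infeasibility

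We use Chandrasekaran's method [5] in the following form.

**Lemma 2.2.** *For any $q$, one can compute in $O(n^3)$ operations either $y(q)$ or a vector $\pi\ge0$ with $\pi^TA\le0$ and $\pi^Tq<0$. Such a vector satisfies $\pi^Tq'\ge0$ for every feasible $q'$.*

*Proof.* Starting with $\alpha=\emptyset$, maintain $\alpha\in\mathcal M$ and $-J_\alpha q\ge0$. If $N_\alpha q\ge0$, Lemma 2.1(ii) gives $y(q)$.

Otherwise choose $i$ with $(N_\alpha q)_i<0$, and let $\pi^T$ be row $i$ of $N_\alpha$. Then $\pi\ge0$ is supported in $\gamma=\alpha\cup\{i\}$. The vector $\pi^TA$ vanishes on $\alpha$ and is nonpositive outside $\gamma$. Its $i$th entry is the Schur complement $a_{ii}-A_{i\alpha}A_{\alpha\alpha}^{-1}A_{\alpha i}$. If this is nonpositive, return $\pi$. If it is positive, the block inverse formula shows that $\gamma\in\mathcal M$. Also $-J_\gamma q=-J_\alpha q-J_\gamma N_\alpha q\ge0$, since $N_\alpha q\le0$ on $\gamma$. Replace $\alpha$ by $\gamma$ and repeat.

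There are at most $n$ updates, each changing $J_\alpha$ by a matrix of rank one at a cost of $O(n^2)$. Finally, $\pi^Tq'\ge-\pi^TAy(q')\ge0$ for feasible $q'$. □

## 3 A generalized Newton method with nested index sets for DLCS (1.2)

The *Newton point* of $\alpha\in\mathcal M$ is the solution $(u,v)$ of the Newton system

$$(I-hQ)u-hCv=c,\qquad v=-J_\alpha q(u).\tag{3.1}$$

It is the result of a generalized Newton step for (1.2) that selects the second argument of the minimum on $\alpha$ and the first elsewhere. Put $V(J)=I-hQ+hCJB$. When a least element solution $(x^*,y^*)$ exists, write $q^*=q(x^*)$ and $\alpha^*=\operatorname{supp}y^*$.

**Lemma 3.1.** *Suppose that $h\nu<1$, $\varrho_1<1$ or $\varrho_\infty<1$. Then $V(J)$ is nonsingular for all $J\in\mathcal J$, each $\alpha\in\mathcal M$ has exactly one Newton point $(u,v)$, and (1.2) has at most one least element solution. If it has one, then*

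$$V(J_\alpha)(x^*-u)=hC(y^*+J_\alpha q^*).\tag{3.2}$$

*If $h\nu<1$, then for all $J\in\mathcal J$ and $\xi\in\mathbb R^m$,*

$$\xi^TV(J)\xi\ge(1-h\nu)\|\xi\|^2,\qquad\|V(J)^{-1}\|\le1/(1-h\nu).\tag{3.3}$$

*Proof.* The definition of $\nu$ gives (3.3). In the other two cases, $\det V(J)=\det(I-hQ)\det(I+EJ)\ne0$. Eliminating $v$ from (3.1) leaves a system with matrix $V(J_\alpha)$, and subtracting (3.1) from (1.2) gives (3.2). By Lemma 2.1(iii), two least element solutions satisfy $V(J)(x-x')=0$ for some $J\in\mathcal J$, so they coincide. □

Until Theorem 3.2, assume $h\nu<1$. Dividing $A$, $B$ and $g$ by $\|B\|$ changes neither the solutions nor $\kappa$ and $\nu$, so we take $\|B\|=1$. Fix

$$\chi\ge\max\{1+h\kappa,\ 1/(1-h\nu)\},\qquad\omega=\sqrt n\,\chi^2 .\tag{3.4}$$

Then, for $J\in\mathcal J$,

$$\|V(J)\|\le\chi,\qquad\|V(J)^{-1}\|\le\chi,\qquad hL\|C\|\le\chi-1.\tag{3.5}$$

The state components of all solutions and all Newton points lie in the affine space $\mathcal U=(I-hQ)^{-1}(c+\operatorname{range}C)$, of dimension $d=\operatorname{rank}C$.

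**Algorithm 3.1.**

0. Set $\alpha_0=\emptyset$ and $k:=0$.
1. Compute the Newton point $(u^k,v^k)$ of $\alpha_k$. Put $q^k=q(u^k)$ and
$$t_k=\min\{t\ge0\mid N_{\alpha_k}(q^k+t\mathbf 1)\ge0\}.$$
2. If $t_k=0$, stop: return $(u^k,v^k)$ if $v^k\ge0$, and "none" otherwise.
3. Put $\epsilon_k=t_k/(3\omega)$. Run Algorithm 3.2 to obtain $\tilde u$, and return "none" if it fails.
4. Put $\tilde q=q(\tilde u)+\epsilon_k\mathbf 1$ and
$$\alpha_{k+1}=\alpha_k\cup\{i\mid(N_{\alpha_k}\tilde q)_i<0\}.$$
5. If $\alpha_{k+1}=\alpha_k$ or $\alpha_{k+1}\notin\mathcal M$, return "none". Otherwise set $k:=k+1$ and go to Step 1.

By Lemma 1.1(ii), $t_k$ is finite and is given by a ratio test.

**Algorithm 3.2.**

0. Put $\sigma=\epsilon_k/(4\omega^3)$. The initial ellipsoid is the ball in $\mathcal U$ with center $u^k$ and radius $25\omega^5\sigma$.
1. Let $u$ be the current center. Apply Lemma 2.2 to $q(u)+\sigma\mathbf 1$.
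   - If it gives a certificate $\pi$, put $a=-B^T\pi$.
   - Otherwise put $a=(I-hQ)u-hCy(q(u)+\sigma\mathbf 1)-c$, and return $\tilde u=u$ if $\|a\|\le\epsilon_k/(2\chi)$.
2. Fail if $a$ is orthogonal to the direction space of $\mathcal U$. Otherwise apply Lemma 1.3 with the halfspace $\{z\in\mathcal U\mid a^T(z-u)\le0\}$.
3. Fail if $\bar N=\lfloor2d(d+1)\ln(25\omega^5)\rfloor+1$ cuts have been made. Otherwise go to Step 1.

**Remark 3.1.** Fixing an index by means of an approximate solution is an idea of Tardos [22], extended to quadratic programs in [11]. The ellipsoid method was applied to monotone problems by Lüthi [16] and to contractions in [15]. The point here is that the single number $t_k$ bounds the current error and also determines the accuracy needed to fix a new index. The ratio of these two scales depends only on $n$ and $\chi$.

In the next three propositions we assume that a least element solution exists and that $\alpha:=\alpha_k\subseteq\alpha^*$.

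**Proposition 3.1.** *We have $\|u^k-x^*\|\le2\omega t_k$. If $t_k=0$, then $(u^k,v^k)=(x^*,y^*)$.*

*Proof.* Apply (2.2) with $q=q^k+t_k\mathbf 1$. Since $v^k=-J_\alpha q^k$, there is $J\in\mathcal J$ with

$$y^*-v^k=-JB(x^*-u^k)+t_k(J-J_\alpha)\mathbf 1 .$$

Inserting this in $(I-hQ)(x^*-u^k)=hC(y^*-v^k)$ gives

$$V(J)(x^*-u^k)=t_khC(J-J_\alpha)\mathbf 1 .$$

Both assertions follow from these identities and (3.5). □

**Proposition 3.2.** *If $t_k>0$, Algorithm 3.2 returns a point with $\|\tilde u-x^*\|\le\epsilon_k$.*

*Proof.* We show that a returned point has this accuracy, and that in every other pass through Step 1,

$$a^T(u-x^*)>\sigma\|a\|.\tag{3.6}$$

Suppose that Step 1 gives $\pi$. Then $\pi^Tq^*\ge0>\pi^T(q(u)+\sigma\mathbf 1)$, and hence

$$a^T(u-x^*)=\pi^T(q^*-q(u))>\sigma\pi^T\mathbf 1\ge\sigma\|\pi\|\ge\sigma\|a\|.$$

Suppose instead that $q(u)+\sigma\mathbf 1$ is feasible. Lemma 2.1(iii) gives $a=V(J)(u-x^*)+\sigma hCJ\mathbf 1$ for some $J\in\mathcal J$. By (3.5),

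$$\|u-x^*-V(J)^{-1}a\|\le\omega\sigma .$$

If $\|a\|\le\epsilon_k/(2\chi)$, then $\|u-x^*\|\le\epsilon_k/2+\omega\sigma\le\epsilon_k$. Otherwise, (3.3) and (3.5) give

$$a^TV(J)^{-1}a\ge\|V(J)^{-1}a\|^2/\chi\ge\|a\|^2/\chi^3 .$$

Since $\chi^4\le\omega^2$ and $\epsilon_k=4\omega^3\sigma$, it follows that

$$a^T(u-x^*)>\|a\|\Big(\frac{\epsilon_k}{2\chi^4}-\omega\sigma\Big)\ge\omega\sigma\|a\|.$$

This proves (3.6).

As $u,x^*\in\mathcal U$, (3.6) excludes failure in Step 2. It also shows that no cut removes any point of the ball in $\mathcal U$ with center $x^*$ and radius $\sigma$. This ball lies in the initial ellipsoid, because $\|u^k-x^*\|\le2\omega t_k=24\omega^5\sigma$. After $\bar N$ cuts, comparison of volumes would give

$$1\le(25\omega^5)^d\,e^{-\bar N/(2d+2)}<1 .$$

Hence the algorithm returns a point. □

**Proposition 3.3.** *If $t_k>0$ and $\|\tilde u-x^*\|\le\epsilon_k$, then $\alpha_k\subsetneq\alpha_{k+1}\subseteq\alpha^*$.*

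*Proof.* We have $q^*\le\tilde q\le q^*+2\epsilon_k\mathbf 1$. Since $N_\alpha\ge0$, each index selected in Step 4 satisfies $(N_\alpha q^*)_i<0$. It belongs to $\alpha^*\setminus\alpha$ by Proposition 2.1(i).

Suppose that no index is selected, so that $N_\alpha\tilde q\ge0$. By (2.1) and Lemma 1.1(iii),

$$0\le y^*+J_\alpha q^*\le2\epsilon_kJ_{\alpha^*}\mathbf 1 .$$

Now (3.2) and (3.5) give

$$\|q^k-q^*\|\le2\epsilon_k\sqrt n\,\chi(\chi-1)\le2\epsilon_k(\omega-1).$$

Therefore $q^k+2\epsilon_k\omega\mathbf 1\ge q^*+2\epsilon_k\mathbf 1\ge\tilde q$. Multiplying by $N_\alpha\ge0$ shows that $t_k\le2\epsilon_k\omega=2t_k/3$, a contradiction. □

**Theorem 3.1.** *Let $A$ be any Z-matrix, let $h\nu<1$, and let $\chi$ satisfy (3.4). Algorithm 3.1 returns the least element solution of (1.2) if there is one, and "none" otherwise. It solves at most $n+1$ Newton systems and at most*

$$n\big(\lfloor2d(d+1)\ln(25n^{5/2}\chi^{10})\rfloor+1\big)$$

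*ZLCPs, where $d=\operatorname{rank}C$. Its number of operations is bounded by a polynomial in $m$, $n$ and $\log\chi$.*

*Proof.* The sets $\alpha_k$ increase strictly, and $t_k=0$ when $\alpha_k=\{1,\dots,n\}$. Step 1 is therefore executed at most $n+1$ times and Step 3 at most $n$ times. Each call of Algorithm 3.2 treats at most $\bar N$ ZLCPs. Membership in $\mathcal M$ is tested by a matrix inversion. Lemmas 1.3 and 2.2 now give the operation count.

A returned pair satisfies (3.1), $v^k\ge0$ and $N_{\alpha_k}q^k\ge0$. It is a least element solution by Lemma 2.1(ii).

Conversely, suppose that a least element solution exists. By induction, Propositions 3.2 and 3.3 show that $\alpha_k\subseteq\alpha^*$ and that the algorithm never stops in Step 3 or Step 5. Hence it reaches $t_k=0$ and returns $(x^*,y^*)$ by Proposition 3.1. □

**Remark 3.2.** The condition $h\nu<1$ is the classical one-sided Lipschitz condition for the implicit Euler method [13]. It follows from (H1), and it holds for every $h>0$ when $\nu\le0$. For example, $\nu\le0$ if $Q+Q^T$ is negative semidefinite, $C=B^T$, and $A$ is a symmetric, possibly indefinite, Z-matrix. Indeed, each $J_\alpha$ is then positive semidefinite.

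**Remark 3.3.** The norm of $B$ need not be computed. The proofs use the normalization only through $\|B\|\le1$ and (3.5), so one may divide by the Frobenius norm and multiply $\chi$ by $\sqrt n$.

If $h\kappa<1$ and the solution exists, Step 3 can also be performed by iterating $u\leftarrow(I-hQ)^{-1}(c+hCy(q(u)))$ from $u^k$, as long as the ZLCPs are feasible. By Lemma 2.1(iii), each step multiplies the error by at most $h\kappa$. Thus $\lceil\ln(6\omega^2)/(1-h\kappa)\rceil$ steps suffice.

Under an $\ell_\infty$ condition, Step 3 can be omitted. The vector $p$ below adapts the $n$-step vector of [18]. If $A$ itself is an M-matrix, the hypothesis makes $A+E$ an H-matrix with positive diagonal, a case already covered there.

**Theorem 3.2.** *Let $A$ be any Z-matrix and let $I-hQ$ be nonsingular. Suppose that $\bar L\ge L_\infty$ is given with $\varrho=\bar L\|E\|_\infty<1$. Put*

$$p=\bar LE_+\mathbf 1+(1-\varrho)\mathbf 1,\qquad z^k=(I+EJ_{\alpha_k})^{-1}p .$$

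*In Algorithm 3.1, replace $\mathbf 1$ by $z^k$ in Step 1, and replace Steps 3 and 4 by*

$$\alpha_{k+1}=\{i\mid[N_{\alpha_k}(q^k+t_kz^k)]_i=0\}.$$

*The resulting method returns the least element solution of (1.2) if there is one, and "none" otherwise. It takes at most $n+1$ iterations and $O((m+n)^3)$ operations.*

*Proof.* Lemma 1.2 gives $z^k>0$, so $t_k$ is finite. If $t_k>0$, its minimality gives $\alpha_k\subsetneq\alpha_{k+1}$. The iteration bound and the correctness of a returned pair follow as before.

Suppose that a least element solution exists and $\alpha=\alpha_k\subseteq\alpha^*$. The vector $q=q^k+t_kz^k$ satisfies $N_\alpha q\ge0$ and $(I+EJ_\alpha)q=b+t_kp$. Since $q^*=b+Ey^*$, (2.2) gives

$$q-q^*=t_kp-E(y^*+J_\alpha q)=t_kp-EJ(q-q^*)$$

for some $J\in\mathcal J$. Thus $q-q^*=t_k(I+EJ)^{-1}p$.

If $t_k=0$, then $q^k=q^*$. By (2.2), $v^k=y^*$, and hence $u^k=x^*$. If $t_k>0$, Lemma 1.2 gives $q>q^*$. For $i\in\alpha_{k+1}\setminus\alpha$, Lemma 1.1(ii) then gives $(N_\alpha q^*)_i<(N_\alpha q)_i=0$. By Proposition 2.1(i), $\alpha_{k+1}\subseteq\alpha^*$. By induction, the method returns the solution.

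Forming $E$ and $b$, and recovering $u^k$ at the end, cost $O((m+n)^3)$ operations. Add indices one at a time, testing membership in $\mathcal M$ by the sign of the Schur complement. Each addition changes $J_\alpha$ and $(I+EJ_\alpha)^{-1}$ by matrices of rank at most one. All iterations together therefore cost $O(n^3)$. □

## 4 Convergence of the Sun–Yang method

We recall Algorithm 3.1 of [21], with zero stopping tolerance. It starts at $u^0=x^{h,l}$. At iteration $k$, with $q^k=q(u^k)$, it chooses $\bar v^k$ such that $\bar w^k=A\bar v^k+q^k$ satisfies

$$\bar v^k\le y(q^k),\qquad\bar v_i^k\bar w_i^k\le0\ \text{ for all }i,\qquad\|\min(\bar v^k,\bar w^k)\|\le\eta_k .\tag{4.1}$$

By [21, (3.3) and (3.11)], the next iterate $(u^{k+1},v^{k+1})$ is the Newton point of

$$\alpha_k=\{i\mid\bar v_i^k>\bar w_i^k\}.$$

The method stops when this iterate solves (1.2). Let $K$ be the number of iterations performed. The normalization $\|B\|=1$ is not used in this section.

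**Assumption 4.1.** *DLCS (1.2) has a least element solution, and every $q^k$ generated by the method is feasible.*

This follows from (H1) and (H3) by [21, Proposition 3.4 and Lemma 3.2]. We work under Assumption 4.1 and one of the conditions of Lemma 3.1. Put

$$\hat v^k=-J_{\alpha_k}q^k,\qquad\delta^k=y(q^k)-\hat v^k,\qquad r^k=y^*+J_{\alpha_k}q^* .$$

The next lemma collects facts that are mostly contained in the proofs of [21].

**Lemma 4.1.** *We have $\alpha_k\in\mathcal M$, $\bar v^k\le\hat v^k\le y(q^k)$ and $r^k\ge0$. There is a constant $c_A$, depending only on $A$, with $\|\delta^k\|\le c_A\eta_k$. If $\eta_k=0$, then $\alpha_k=\operatorname{supp}y(q^k)$. If $r^k=0$, the method stops at iteration $k$. Whenever it stops, it returns $(x^*,y^*)$.*

*Proof.* Let $y=y(q^k)$ and $\gamma=\operatorname{supp}y$. If $i\in\alpha_k\setminus\gamma$, then (4.1) forces $\bar v_i^k=0$ and $\bar w_i^k<0$. Since $\bar v^k\le y$ and $y_i=0$, this gives $(Ay+q^k)_i\le\bar w_i^k<0$, which is impossible. Thus $\alpha_k\subseteq\gamma\in\mathcal M$.

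With $s=-\min(\bar v^k,\bar w^k)\ge0$, we have

$$G_{\alpha_k}(\hat v^k-\bar v^k)=s,\qquad G_\gamma(y-\bar v^k)\le s.\tag{4.2}$$

Lemmas 1.1 and 2.1 give the stated inequalities, with $c_A=\max_{\gamma\in\mathcal M}\|G_\gamma^{-1}\|$. They also give $\bar v^k=y$ when $\eta_k=0$.

If $r^k=0$, then (3.2) gives $u^{k+1}=x^*$, and so $v^{k+1}=y^*$. The last assertion follows from Lemmas 2.1(ii) and 3.1. □

We count iterations by showing that indices are eliminated permanently, in the spirit of Radzik [20] and Ye [24].

**Lemma 4.2.** *Use either the $\ell_1$ or the Euclidean norm, and put $\Gamma=1+2L\|A\|$ in that norm. Let $j$ be a positive integer. If $\|r^{k+j}\|\le\|r^k\|/(2\Gamma)$ whenever iteration $k+j$ is performed, then $K\le nj+1$.*

*Proof.* Let $w^*=Ay^*+q^*$. Define $\zeta_i^k=w_i^*/\|A\|$ for $i\in\alpha_k$ and $\zeta_i^k=y_i^*$ otherwise. We have $(Ar^k)_i=w_i^*$ in $\alpha_k$ and $r_i^k=y_i^*$ elsewhere. Since $r^k\ge0$ and $A$ is a Z-matrix, $r^k\ge\zeta^k\ge0$. Solving for the components of $r^k$ in $\alpha_k$ gives $\|r^k\|\le\Gamma\|\zeta^k\|$. Hence $\|\zeta^{k+j}\|\le\|\zeta^k\|/2$.

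Suppose $K>nj+1$. Then $\zeta^0,\zeta^j,\dots,\zeta^{nj}$ are nonzero, and the norm of each exceeds the sum of the norms of the later ones. By complementarity, the value of a nonzero entry $\zeta_i^k$ depends only on $i$. Each of these vectors must therefore have a nonzero entry at which all the later ones vanish, since otherwise it would be bounded by their sum. This requires $n+1$ distinct indices, a contradiction. □

**Theorem 4.1.** *Let Assumption 4.1 hold, let $h\nu<1$, and put*

$$\theta=\frac{hL\|B\|\|C\|}{1-h\nu}.$$

*(i) If $\theta<1/\sqrt2$ and $\eta_k\to0$, the Sun–Yang method stops at $(x^*,y^*)$. If in addition all $\eta_k=0$, then*

$$\|u^{k+1}-x^*\|\le\sqrt2\,\theta\,\|u^k-x^*\|,$$

*and $K\le nj+1$ for every positive integer $j$ with $2(1+2L\|A\|)(\sqrt2\theta)^j\le1$.*

*(ii) If $A$ is an M-matrix, $\theta<1/\sqrt3$ and all $\eta_k=0$, then $K\le n+1$.*

*Proof.* (i) Since $y(q^k)\ge-J_{\alpha^*}q^k$, we have $(J_{\alpha^*}-J_{\alpha_k})q^k+\delta^k\ge0$. Therefore

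$$0\le r^k\le(J_{\alpha^*}-J_{\alpha_k})(q^k-q^*)+\delta^k\le J_{\alpha^*}(q^k-q^*)_++J_{\alpha_k}(q^k-q^*)_-+\delta^k.\tag{4.3}$$

Together with (3.2) and (3.3), this gives

$$\|r^k\|\le\sqrt2L\|q^k-q^*\|+\|\delta^k\|,\qquad\|u^{k+1}-x^*\|\le\frac{h\|C\|}{1-h\nu}\|r^k\|.\tag{4.4}$$

Hence $\|r^{k+1}\|\le\sqrt2\theta\|r^k\|+\|\delta^{k+1}\|$. If the method never stopped, $r^k$ would tend to zero. Since $r^k$ takes only finitely many values, it would then vanish, contrary to Lemma 4.1. For $\eta_k=0$, the remaining assertions follow from (4.4) and Lemma 4.2.

(ii) Now every $q$ is feasible, and $0\le J_\alpha\le A^{-1}$ for all $\alpha$. Thus (4.3) gives $\|r^k\|\le L\|q^k-q^*\|$. The method stops by (i). Extend its sequences by $q^j=q^*$ and $\alpha_j=\alpha^*$ for $j\ge K$. With the second inequality of (4.4), we obtain

$$L\|q^{k+j}-q^*\|\le\theta^j\|r^k\|\qquad(j\ge1).\tag{4.5}$$

The sets $\Delta_k=\bigcup_{j\ge k}\alpha_j\setminus\bigcap_{j\ge k}\alpha_j$ are nonincreasing, so $\Delta_k=\Delta_{k+1}$ for some $k\le n$. For this $k$,

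$$\bigcap_{j>k}\alpha_j\subseteq\alpha_k\subseteq\bigcup_{j>k}\alpha_j .$$

Let $\bar q=\max_{j>k}q^j$ and $\underline q=\min_{j>k}q^j$, so that $\underline q\le q^*\le\bar q$. Since $y(\cdot)$ is nonincreasing,

$$\operatorname{supp}y(\bar q)\subseteq\alpha_k\subseteq\gamma:=\operatorname{supp}y(\underline q).$$

By Lemma 1.1, $(J_\gamma-J_{\alpha_k})\bar q=(J_\gamma-J_{\alpha_k})(Ay(\bar q)+\bar q)\ge0$. Consequently,

$$0\le r^k\le y(\underline q)+J_{\alpha_k}\bar q\le J_\gamma(\bar q-\underline q).$$

For each $i$, we have $(\bar q_i-\underline q_i)^2\le2\sum_{j>k}(q_i^j-q_i^*)^2$. By (4.5),

$$\|r^k\|^2\le2L^2\sum_{j>k}\|q^j-q^*\|^2\le\frac{2\theta^2}{1-\theta^2}\|r^k\|^2 .$$

Since $3\theta^2<1$, we get $r^k=0$, and hence $K\le n+1$. □

**Remark 4.1.** Hypotheses (H1) and (H2) imply $\theta\le\tau/2<1/2$. Thus Theorem 4.1(i) contains [21, Theorem 3.1]. Its iteration bound is independent of $f$, $g$ and $x^{h,l}$. Part (ii) gives the bound $n+1$ without sign conditions on $Q$, $B$ and $C$.

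In the $\ell_1$ norm no second step-size condition is needed. The proof uses a linear merit function, as in [14] and in Mangasarian's linear programming approach [17]. Its weights come from Lemma 1.2. The contraction argument parallels the usual one for policy iteration.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\varrho_1<1$, as is the case when $h\kappa_1<1$. The Sun–Yang method stops at $(x^*,y^*)$ under either of the following conditions:*

*(a) $\eta_k\to0$;*

*(b) $\bar v^k\ge v^k$ for all $k\ge1$, with no restriction on the $\eta_k$.*

*If all $\eta_k=0$, then $K\le nj+1$ for every positive integer $j$ with $2(1+2L_1\|A\|_1)\varrho_1^j\le1-\varrho_1$.*

*Proof.* Apply Lemma 1.2 with $F=E^T$, $J=J_\alpha^T$ and $\bar L=L_1$. It gives one vector $p$ such that

$$z_\alpha:=(I+J_\alpha E)^{-T}p\in[1-\varrho_1,1]^n\qquad\text{for all }\alpha\in\mathcal M .$$

The second component $v(\alpha)$ of the Newton point of $\alpha$ satisfies $(I+J_\alpha E)v(\alpha)=-J_\alpha b$. Hence, for every $v$,

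$$p^T(v(\alpha)-v)=z_\alpha^T\big(-J_\alpha(b+Ev)-v\big).\tag{4.6}$$

For $k\ge1$, put $\Phi_k=p^T(y^*-v^k)$ and note that $q^k=b+Ev^k$. Use (4.6) with $(\alpha,v)$ equal to $(\alpha_k,y^*)$, $(\alpha_k,v^k)$ and $(\alpha^*,v^k)$, respectively. This gives

$$\Phi_{k+1}=z_{\alpha_k}^Tr^k\qquad(k\ge0),\tag{4.7}$$

$$\Phi_k-\Phi_{k+1}=z_{\alpha_k}^T(\hat v^k-v^k)\qquad(k\ge1),\tag{4.8}$$

$$\Phi_k=z_{\alpha^*}^T(-J_{\alpha^*}q^k-v^k)\le\|y(q^k)-v^k\|_1\qquad(k\ge1).\tag{4.9}$$

By Lemma 2.1(i), $y(q^k)\ge-J_{\alpha_{k-1}}q^k=v^k$. Writing $\hat v^k=y(q^k)-\delta^k$ in (4.8) and using (4.9), we obtain

$$0\le\Phi_{k+1}\le\varrho_1\Phi_k+\|\delta^k\|_1 .\tag{4.10}$$

Suppose that the method never stops. Under (a), (4.10) gives $\Phi_k\to0$. By (4.7), $r^k\to0$, so $r^k=0$ eventually, contrary to Lemma 4.1.

Under (b), we have $\hat v^k\ge\bar v^k\ge v^k$. If $\hat v^k=v^k$, then (4.2) gives $\min(v^k,Av^k+q^k)=0$, and the method would already have stopped. Thus $\Phi_k$ decreases strictly by (4.8). This is impossible, because there are finitely many Newton points.

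Finally, if all $\eta_k=0$, then (4.7) and (4.10) give

$$(1-\varrho_1)\|r^{k+j}\|_1\le\Phi_{k+j+1}\le\varrho_1^j\Phi_{k+1}\le\varrho_1^j\|r^k\|_1 .$$

Lemma 4.2 completes the proof. □

**Remark 4.2.** For $k\ge1$, the choice $\bar v^k=v^k$ satisfies the first two conditions of (4.1), and so does $\bar v^0=0$. Under the hypotheses of Theorem 4.2, the method therefore terminates even if no inner ZLCP iterations are performed.

## 5 Examples

The following examples are worked out exactly. We report no numerical experiments.

**Example 5.1** (Cycling without (H2)). Cyclic examples for related Newton methods appear in [2, 12]. Let $m=n=3$, $A=B=I$, $Q=0$ and $g=0$. Take

$$x^{h,l}=(-1,1,1)^T,\qquad c=\mathbf 1,\qquad hC=s(S-I),\qquad \tfrac12<s<\tfrac1{\sqrt3},$$

where $Se_i=e_{i+1}$ cyclically. Every $q$ is feasible, $h\kappa_A=\sqrt3\,s<1$, and the solution is $(\mathbf 1,0)$.

Since $A=I$, the Sun–Yang method has $\alpha_k=\{i\mid u_i^k<0\}$ for every choice of $\bar v^k$. Thus $\alpha_0=\{1\}$, and

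$$u^1=\Big(\frac1{1-s},\ \frac{1-2s}{1-s},\ 1\Big)^T .$$

Hence $\alpha_1=\{2\}$, and by symmetry the method cycles with period three. Algorithm 3.1 solves this instance by Theorem 3.1. Moreover, $h\kappa_1=\varrho_1=2s$ tends to $1$ as $s\downarrow1/2$, so the constant $1$ in Theorem 4.2 cannot be increased.

**Example 5.2** (Breakdown without (H3)). Let $m=1$, $n=2$, $Q=0$, $C=(1,0)$, $x^{h,l}=0$ and

$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad q(u)=\begin{pmatrix}u\\1\end{pmatrix},\qquad c=-1-\frac h2 .$$

Here $\kappa_A=1$, and (H1) and (H2) hold for small $h$. The vector $q(u)$ is feasible exactly when $u\ge-1$. The least element solution is

$$x^*=-\frac{1+h/2}{1+h},\qquad y^*=(-x^*,0)^T .$$

The Sun–Yang method takes $\alpha_0=\emptyset$ and produces $u^1=c<-1$, where its ZLCP has no solution. Theorems 3.1 and 3.2 apply for all $0<h<1$.

**Example 5.3** (Hardness beyond $h\kappa=1$). Let $M$ and $q_0$ be any rational data for a linear complementarity problem, and fix $\epsilon>0$. Take $m=n$, $A=B=I$, $Q=0$, $g=0$, $hC=sM-I$ and $c=sq_0$, with a small rational $s>0$. Then $h\kappa\le1+s\|M\|\le1+\epsilon$ in each of the three norms.

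The linear equation in (1.2) gives $Ay+q(x)=s(My+q_0)$. Since $A=I$, every solution is a least element solution. Deciding whether one exists is therefore the general linear complementarity problem, which is NP-complete [8].

**Example 5.4** (The Signorini problem of [21]). Let $T=\operatorname{tridiag}(-1,2,-1)$ have order $n$, and put $\lambda=2\cdot10^{-3}h(n+1)^2$. The data of [21, Example 4.1] are

$$A=2I+T,\qquad B=-2I\otimes e_1^T,\qquad hC=\lambda I\otimes e_1,\qquad hQ=-\lambda(I\otimes T+T\otimes I).$$

For $h=0.4$ and $n=199$, we have $h\kappa\ge4\lambda=128$, so (H1) fails. Sun and Yang treat this example through its sign structure.

Let $\xi=T^{-1}e_1\ge0$, so that $\xi_1=n/(n+1)$. The matrix $I-hQ$ is an M-matrix, and $(I-hQ)(\mathbf 1\otimes\xi)\ge\lambda\,\mathbf 1\otimes e_1$. Hence $\|E\|_\infty\le2n/(n+1)$. Also $A\mathbf 1\ge2\cdot\mathbf 1$ gives $L_\infty\le1/2$. By symmetry,

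$$\varrho_1=\varrho_\infty\le\frac n{n+1}<1 .$$

Thus the step-size conditions of Theorems 3.2 and 4.2 hold for all $h$ and $n$. They continue to hold after arbitrary sign changes in the entries of $B$ and $C$, since such changes cannot increase $|E|$.

## 6 Concluding remarks

For any Z-matrix, the condition $h\nu<1$ and a bound $\chi$ as in (3.4) suffice to compute the least element solution of the DLCS, or to decide that none exists. The number of real arithmetic operations is polynomial in $m$, $n$ and $\log\chi$. Examples 5.1 and 5.2 show that this required a change of method.

For the unchanged method of Sun and Yang, under Assumption 4.1, the sharp threshold for $h\kappa_1$ is $1$. We have not determined the sharp Euclidean threshold for general Z-matrices. Theorem 4.1 and Example 5.1 place the threshold for $h\kappa$ between $\sqrt2-1$ and $\sqrt3/2$. We also leave open whether the dependence on $\log\chi$ in Theorem 3.1 can be removed.
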